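# Multiclass Support Vector Machines for Link Adaptation over Every Learnable Channel Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A MIMO-OFDM link can learn its choice of modulation and coding from labeled channel measurements. Yun and Caramanis proved that a reward-weighted multi-class support vector machine (SVM) does so optimally in the limit, provided the measurements are independent and identically distributed (iid). Wireless channels, however, are correlated and often nonstationary. We replace the iid assumption on the channel features by the weakest condition under which any algorithm can learn all labelings. Our SVM receives $n$ noisy labels. Afterwards it sees only unlabeled features, which it uses to step down a short list of classifiers. With no knowledge of the process, its average loss of reward tends to zero almost surely, uniformly over all operating horizons. The list may grow arbitrarily slowly with $n$, and we prove that no algorithm can succeed with a bounded number of classifier changes. We also show that our assumption on the label noise cannot be replaced by ergodicity.

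## I. Introduction

A MIMO-OFDM transmitter must pick a modulation and coding scheme (MCS) for each frame. A cautious choice wastes spectrum, while an ambitious one loses the frame. Yun and Caramanis [1] built this asymmetry into the Weston/Watkins SVM [2]. Using the methods of [3] and [4], they showed that its expected reward converges in probability to the optimum if the kernel is universal, the samples are iid, and the regularization parameter decays slowly enough.

However, the iid assumption is hard to defend for a fading channel. Successive measurements are correlated over unknown time scales, and a moving terminal may never settle into a limiting distribution. Labels are also expensive, so a classifier may operate for far longer than it was trained.

Several works have addressed learning from dependent data. The authors of [5] prove that SVMs are consistent under a law of large numbers, with a regularization sequence that depends on the process or on a mixing rate. Some such dependence is unavoidable in their setting, since no classifier computed from the training set alone is consistent for all stationary ergodic processes [6]. The online algorithms of [7], [8] handle very general processes, but need a new label after every decision.

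The closest work is that of Hanneke [9]. He identified the condition on the feature process that is necessary and sufficient for learning arbitrary labelings from a finite training period. He also gave a single rule that works for all such processes if it may observe unlabeled features after training. That guarantee concerns noiseless labels and the limit of an infinite operating horizon. For noisy labels, the rules in [9] are tuned to the process.

In this paper we extend the reward consistency theorem of [1] to all of these feature processes, using one SVM-based algorithm. The labels may be noisy, the features may depend on earlier labels, and convergence is almost sure and uniform over the horizon. To our knowledge, no earlier process-independent algorithm tolerates label noise in this setting, and uniformity over the horizon is new even without noise. For stationary features, each classifier we use is exactly the machine of [1], with its regularization chosen from the data. We also determine how much adaptation is needed: a budget of $M_n$ classifier changes suffices if and only if $M_n\to\infty$.

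Section II sets up the model and gives a motivating example. Section III presents the algorithm, its consistency, and the impossibility results. Section IV draws consequences for link adaptation, and Section V concludes.

## II. MIMO-OFDM Adaptation over Time-Varying Channels

### A. System Model

*1) MIMO-OFDM Systems:* In frame $t$ the receiver measures a feature vector $x_t$, such as the ordered post-processing SNRs used in [1]. Features lie in a compact metric space $X$; an unbounded SNR $\gamma$ can be recorded as $\gamma/(1+\gamma)$. The label $y_t\in\{1,\dots,K\}$, with $K\ge2$, is the ideal MCS.

Choosing $a$ when the label is $y$ earns $r_{ya}\in[0,\bar r]$. We assume that every row of $(r_{ya})$ has a positive entry, which can always be arranged by adding a constant. For $p$ in the simplex $\mathcal P$ of label distributions, put

$$z_a(p)=\sum_y p_yr_{ya},\qquad \mathrm{reg}(p,a)=\max_b z_b(p)-z_a(p), \tag{1}$$

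and let $\underline z=\min_p\max_a z_a(p)>0$.

*2) Learning Model:* The pairs $(x_t,y_t)$ form a stochastic process. Let $\mu_T$ be the empirical distribution of $x_1,\dots,x_T$, and write $\mu_T(\phi)$ for the mean of a function $\phi$ under it. Let $p_t$ be the conditional law of $y_t$ given $x_1,\dots,x_t,y_1,\dots,y_{t-1}$. We use two assumptions.

**(A1)** For all Borel sets $A_j\downarrow\emptyset$, we have $\mathbb E[\limsup_T\mu_T(A_j)]\to0$.

**(A2)** There is a Borel map $p:X\to\mathcal P$ such that $\frac1T\sum_{t\le T}\|p_t-p(x_t)\|_1\to0$ almost surely.

Assumption (A1) is the condition introduced in [9]. By the ergodic theorem, every stationary feature process satisfies it. Assumption (A2) holds for iid pairs, and whenever each label is drawn afresh from a fixed law given its feature. It also permits arbitrary labels on a fixed set of times of density zero. Neither assumption involves a rate.

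A learning rule receives the first $n$ labels only. At each time $t>n$ it makes a decision $a_{n,t}$, a measurable function of $x_1,\dots,x_t$ and $y_1,\dots,y_n$. Its loss of reward up to time $T$ is

$$D_{n,T}=\frac1T\sum_{t=n+1}^T\mathrm{reg}(p_t,a_{n,t}). \tag{2}$$

We call the rule *consistent in the long run* if $\limsup_T D_{n,T}\to0$ in probability as $n\to\infty$. Our impossibility results concern this weak notion. Our algorithm achieves the stronger property that $\sup_{T>n}D_{n,T}\to0$ almost surely.

### B. Training Averages Can Mislead: An Example

*Example 1:* A terminal alternates between an indoor and an outdoor environment. These produce stationary feature processes in disjoint parts of $X$, and the $j$th stay ends at time $j!$. Since $\mu_T$ is at most the sum of the two stationary empirical distributions, (A1) holds, although $\mu_T$ does not converge.

Suppose training ends with an outdoor stay, at $n=j!$. At most a fraction $1/j$ of the samples are then indoor samples. A classifier that is right outdoors and wrong indoors has almost optimal training reward, yet fails throughout the next stay.

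We should therefore ask for good performance on many initial segments of the training set. The best attainable performance differs between segments, so each needs its own benchmark. We must also detect when the channel no longer resembles any of these segments.

## III. Multi-class SVM with Asymmetric Sample Weights

We first establish the properties of the loss that we need. We then give the algorithm, prove its consistency, and examine the assumptions.

### A. Asymmetric Weights and Clipped Scores

For a score vector $v\in\mathbb R^K$, the loss of [1] is

$$\Psi_y(v)=\sum_a r_{ya}\sum_{b\ne a}(1-v_a+v_b)_+^2. \tag{3}$$

Write $\Psi_p=\sum_yp_y\Psi_y$ and $\mathcal E(p,v)=\Psi_p(v)-\inf\Psi_p$. Minimizers of $\Psi_p$ are not unique, so we compare score vectors through the clipped scores

$$\pi(v)_b=\big(1+v_b-\max_av_a\big)_+\in[0,1].$$

The map $\pi$ is 2-Lipschitz in the maximum norm. Calibration of (3) is known [1], [4]; we need the following quantitative form.

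**Lemma 1:** Each $\Psi_p$ has a minimizer in $[0,K]^K$, and $\mathcal E$ is Lipschitz on $\mathcal P\times[-1,K+1]^K$. There is a continuous map $\pi^*:\mathcal P\to[0,1]^K$ such that, for all $p$, all $v$ and all $b\in\arg\max v$,

$$\|\pi(v)-\pi^*(p)\|_\infty\le2\sqrt{\mathcal E(p,v)/\underline z}, \tag{4}$$

$$\mathrm{reg}(p,b)\le2K\bar r\,\|\pi(v)-\pi^*(p)\|_\infty. \tag{5}$$

*Proof:* Sort the coordinates of $v$ and shrink every consecutive gap larger than 1 to 1. No term of (3) increases. Since (3) is also invariant under adding a constant to all scores, the infimum is attained in $[0,K]^K$. The Lipschitz property follows.

Let $u$ be a minimizer, let $a\in\arg\max u$, and write $z=z(p)$. The condition $\nabla\Psi_p(u)=0$ reads $z_bP_b=Q_b$ for every $b$, where

$$P_b=\sum_c(1-u_b+u_c)_+\ge1,\qquad Q_b=\sum_cz_c(1-u_c+u_b)_+.$$

With $\gamma=u_a-u_b\ge0$, we have $0\le P_b-P_a\le K\gamma$ and $0\le Q_a-Q_b\le K\bar r\gamma$. Hence

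$$(z_a-z_b)P_b=z_a(P_b-P_a)+Q_a-Q_b\in[0,2K\bar r\gamma].$$

So $a$ maximizes $z$, which gives $z_a\ge\underline z$. Moreover,

$$\mathrm{reg}(p,b)\le2K\bar r\min(\gamma,1)=2K\bar r\,(1-\pi(u)_b). \tag{6}$$

Next, apply the inequality $t_+^2-s_+^2-2s_+(t-s)\ge(t_+-s_+)^2$ to each term of $\Psi_p$. The linear terms sum to zero because $\nabla\Psi_p(u)=0$. Keeping only the terms weighted by $z_a$ gives

$$\mathcal E(p,v)\ge\underline z\sum_b\big[(1-v_a+v_b)_+-\pi(u)_b\big]^2.$$

Each bracket is thus at most $\delta=\sqrt{\mathcal E(p,v)/\underline z}$ in absolute value. Since $\pi(u)_b\le1$, this forces $\max v-v_a\le\delta$, and so $\|\pi(v)-\pi(u)\|_\infty\le2\delta$.

Consequently $\pi^*(p)=\pi(u)$ does not depend on the minimizer, and (4) holds. Continuity follows from (4) by taking $v\in[0,K]^K$ to be a minimizer for a nearby $p'$. Finally, $\pi(v)_b=1$ when $b\in\arg\max v$, so (6) gives (5). ■

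### B. Multi-class Support Vector Machines

*1) Multi-class SVM framework:* Let $\kappa$ be a universal kernel on $X$. That is, $\kappa$ is continuous and its reproducing kernel Hilbert space $\mathscr H$ is dense in $C(X)$. We scale it so that $\kappa(x,x)\le1$, and write $\|f\|^2=\sum_a\|f_a\|_{\mathscr H}^2$ for $f\in\mathscr H^K$.

The kernel defines a continuous metric $\rho(x,x')=\|\kappa(x,\cdot)-\kappa(x',\cdot)\|_{\mathscr H}$, under which $\pi\circ f$ is $2\|f\|$-Lipschitz. Let $W$ be the corresponding Wasserstein distance,

$$W(\mu,\nu)=\sup\{\mu(\phi)-\nu(\phi):\phi\text{ is 1-Lipschitz for }\rho\}.$$

It metrizes weak convergence, and the probability measures on $X$ form a compact space under it.

Fix integers $M_n\to\infty$. Decreasing them if necessary, we assume $0\le M_n\le\log_2n$. The algorithm has three steps. We usually suppress the dependence on $n$.

**Training.** For $k=1,\dots,n$, put $\lambda_k=k^{-1/6}$ and $S_k=\{k,\dots,n\}$. The objective of [1] on the first $s$ samples is

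$$J_{s,k}(f)=\frac{\lambda_k}2\|f\|^2+\frac1s\sum_{t\le s}\Psi_{y_t}(f(x_t)).$$

Let $J^*_{s,k}$ be its minimum, and define

$$f^{k}=\arg\min_{f\in\mathscr H^K}\ \max_{s\in S_k}\big[J_{s,k}(f)-J^*_{s,k}\big]. \tag{7}$$

This program is strongly convex, and it is finite-dimensional by the representer theorem. Its optimality condition says that $f^k$ minimizes some convex combination $\sum_s\alpha_sJ_{s,k}$. Thus $f^k$ is the SVM of [1] with sample weights $w_t=\sum_{s\ge t}\alpha_s/s$.

We call this the *weighted* machine. The *plain* machine uses $S_k=\{n\}$ throughout, so that (7) is exactly the unweighted problem of [1]. In both cases $S_j\subseteq S_k$ when $j\ge k$.

**Selection.** Put $q_k=\pi\circ f^k$. For $l=0,\dots,M_n$, define

$$b_k=\max_{k\le j\le n}\ \max_{s\in S_j}\mu_s\big(\|q_j-q_k\|_\infty\big),\qquad k_l=\min\{k:2^l\le k\le n,\ b_k\le2^{-l}\}. \tag{8}$$

The index $k_l$ exists because $b_n=0$, and it is nondecreasing in $l$. Only the classifiers $f^{k_0},\dots,f^{k_{M_n}}$ are kept.

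**Operation.** An index $k$ *passes* at time $t$ if

$$\min_{s\in S_k}W(\mu_t,\mu_s)\le1/k. \tag{9}$$

Let $l(t)$ be the largest $l\in\{0,\dots,M_n\}$ such that $k_1,\dots,k_l$ have all passed at every time $n+1,\dots,t$. The decision $a_{n,t}$ is the first maximal coordinate of $f^{k_{l(t)}}(x_t)$. Since $l(t)$ never increases, the classifier changes at most $M_n$ times.

The maximum over initial segments, and the use of unlabeled data to limit complexity, come from [9]. Subtracting a separate optimum for each distribution is the minimax regret principle studied in [10]. The comparisons in (8) are in the spirit of Lepski's method [11]. Here they make the costs of successive classifier changes summable, which is what controls every horizon at once.

*2) Consistent Classifiers:* Let $\bar\Psi=\max_y\Psi_y(0)$. Comparison with $f=0$ gives $0\le J^*_{s,k}\le\bar\Psi$, and then $J_{s,k}(f^k)\le2\bar\Psi$ for $s\in S_k$. Hence $f^k$ and the minimizer of $J_{s,k}$ both have norm at most

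$$B_k=2\sqrt{\bar\Psi}\,k^{1/12}. \tag{10}$$

For $f\in\mathscr H^K$, write $\mathcal E_s(f)=\frac1s\sum_{t\le s}\mathcal E(p_t,f(x_t))$. Below, $C$ denotes constants that depend only on the reward matrix.

Theorem 2 controls the excess $\Psi$-risk on all training segments simultaneously. Theorem 4, our main result, converts this into reward during operation.

**Theorem 2:** Assume (A2). Assume also either (A1) or that the map $p$ in (A2) is continuous. Then, for both machines, almost surely

$$\lim_{k\to\infty}\ \sup_{n\ge k}\ \max_{s\in S_k}\mathcal E_s(f^k)=0. \tag{11}$$

The proof finds one function that is nearly optimal on every long segment, and shows that the label noise averages out. Together these facts make the value of (7) small.

*Proof:* We begin with the two facts.

**Lemma 3:** Under the assumptions of Theorem 2, the following hold almost surely.

(a) For every $\delta>0$ there is $g\in\mathscr H^K$ with $\limsup_s\mathcal E_s(g)<\delta$.

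(b) As $s\to\infty$,
$$\sup_{\|f\|\le B_s}\Big|\frac1s\sum_{t\le s}\big[\Psi_{y_t}(f(x_t))-\Psi_{p_t}(f(x_t))\big]\Big|\to0.$$

*Proof:* (a) We first show that, almost surely, for every $\eta\in(0,1)$ there is a continuous $\tilde p:X\to\mathcal P$ with

$$\limsup_s\frac1s\sum_{t\le s}\|p_t-\tilde p(x_t)\|_1\le\eta. \tag{12}$$

If $p$ is continuous, this follows from (A2). Otherwise, consider the seminorm $N(\phi)=\mathbb E\limsup_s\mu_s(|\phi|)$ on bounded Borel functions. Suppose $\phi_j\to\phi$ pointwise and boundedly. For each $\varepsilon>0$, the sets $\{\sup_{i\ge j}|\phi_i-\phi|>\varepsilon\}$ decrease to $\emptyset$, so (A1) gives $N(\phi_j-\phi)\to0$.

The $N$-closure of $C(X)$ is therefore closed under bounded pointwise limits, and so contains every bounded Borel function. Approximate the coordinates of $p$ and apply the Euclidean projection onto $\mathcal P$. This gives continuous maps $\tilde p_j$ with $N(\|p-\tilde p_j\|_1)\to0$. Thus $\inf_j\limsup_s\mu_s(\|p-\tilde p_j\|_1)=0$ almost surely, and (A2) yields (12).

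Now let $v(x)$ minimize $\Psi_{\tilde p(x)}(v)+\eta\|v\|_2^2$ over $[0,K]^K$. The minimizer is unique, hence continuous in $x$, and $\mathcal E(\tilde p(x),v(x))\le K^3\eta$. By universality, some $g\in\mathscr H^K$ is uniformly within $\eta$ of $v$. The Lipschitz property in Lemma 1 and (12) give $\limsup_s\mathcal E_s(g)\le C\eta$.

(b) We cover the ball by lists of corrections, a device from online learning [12]. Put $\varepsilon=s^{-1/6}$ and fix $f$ with $\|f\|\le B_s$. Start from $g=0$ and go through $t=1,\dots,s$. While some coordinate satisfies $|f_a(x_t)-g_a(x_t)|>\varepsilon$, add $\pm\varepsilon\kappa(x_t,\cdot)$ to $g_a$, using the sign of that difference.

Each correction lowers $\|f-g\|^2$ by at least $\varepsilon^2$. So there are at most $m=\lfloor B_s^2/\varepsilon^2\rfloor\le Cs^{1/2}$ corrections. Let $v_t$ be $g(x_t)$ after the corrections at time $t$, clipped to $[-B_s,B_s]^K$. Then $\|v_t-f(x_t)\|_\infty\le\varepsilon$.

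A list of at most $m$ triples (time, coordinate, sign) determines each $v_t$ as a function of $x_1,\dots,x_t$. There are at most $(2Ks+1)^m$ such lists. For a fixed list, the terms $\Psi_{y_t}(v_t)-\Psi_{p_t}(v_t)$ are martingale differences bounded by $Cs^{1/6}$. By Azuma's inequality, the probability that their average exceeds $\delta$ in absolute value for some list is at most

$$2(2Ks+1)^{Cs^{1/2}}\exp(-\delta^2s^{2/3}/C).$$

This is summable in $s$. On $[-B_s,B_s]^K$ the losses are $Cs^{1/12}$-Lipschitz, so replacing $v_t$ by $f(x_t)$ costs at most $Cs^{-1/12}$. The Borel–Cantelli lemma proves (b). ■

Fix a sample path on which Lemma 3 holds, a number $\delta>0$, and $g$ as in (a). For all large $k$ we have $\|g\|\le B_k$ and $\lambda_k\|g\|^2/2\le\delta$. For all large $k$ and every $s\ge k$, we also have $\mathcal E_s(g)\le\delta$, and the supremum in (b) is at most $\delta$.

Put $V_s=\frac1s\sum_{t\le s}\inf\Psi_{p_t}$. By (10), part (b) applies to the minimizer of $J_{s,k}$ as well as to $g$, so

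$$V_s-\delta\le J^*_{s,k}\le J_{s,k}(g)\le V_s+3\delta.$$

The objective in (7) is therefore at most $4\delta$ at $g$, whatever the value of $n\ge k$. Hence $J_{s,k}(f^k)\le V_s+7\delta$ for every $s\in S_k$. One more application of (b) gives $\mathcal E_s(f^k)\le8\delta$. ■

**Theorem 4:** Let $\kappa$ be universal and let $M_n\to\infty$. Assume (A2), and either (A1) or that $p$ is continuous. Then the weighted machine satisfies

$$\lim_{n\to\infty}\ \sup_{T>n}D_{n,T}=0\qquad\text{almost surely.} \tag{13}$$

The plain machine also satisfies (13) if $\mu_T$ converges weakly almost surely. This is the case for every stationary feature process.

*Proof:* Fix a sample path on which (11) and Lemma 3 hold. For $q:X\to\mathbb R^K$, put

$$e_s(q)=\frac1s\sum_{t\le s}\|q(x_t)-\pi^*(p_t)\|_\infty .$$

By (4), Jensen's inequality and (11),

$$\eta_k:=\sup_{n\ge j\ge k}\ \max_{s\in S_j}e_s(q_j)\ \downarrow\ 0.$$

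Let $\delta>0$. By Lemma 3(a) and (4), there are $g\in\mathscr H^K$ and $s_0$ such that $q=\pi\circ g$ satisfies $e_s(q)\le\delta$ for all $s\ge s_0$. Fix any $l\ge1$ with $2^l\ge s_0$ and $B_{2^l}\ge\|g\|$.

*Step 1: for large $n$, the algorithm never drops below level $l$.* The triangle inequality and $S_j\subseteq S_k$ give $b_k\le2\eta_k$ for all $n\ge k$. Choose $\bar k\ge2^l$ with $2\eta_{\bar k}\le2^{-l}$. This choice does not depend on $n$. For all large $n$ we have $M_n\ge l$ and $k_l\le\bar k$.

The set $\{\mu_s:s\ge\bar k\}$ is totally bounded under $W$, so finitely many of its members form a $1/(2\bar k)$-net for it. For the weighted machine, their indices all lie in $S_{\bar k}$ once $n$ is large. For the plain machine, convergence gives $\sup_{t>n}W(\mu_t,\mu_n)\le1/(2\bar k)$ for large $n$. In either case, every $k\le\bar k$ passes at every time $t>n$. Hence $l(t)\ge l$ for all $t>n$.

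Fix such an $n$ and any $T>n$.

*Step 2: level $l$ is accurate up to time $T$.* Put $k=k_l$. This index passes at time $T$, so $W(\mu_T,\mu_s)\le1/k$ for some $s\in S_k$. The function $\|q_k-q\|_\infty$ is $4B_k$-Lipschitz. Since $T\ge s\ge k\ge2^l$,

$$\begin{aligned}
e_T(q_k)&\le e_T(q)+\mu_s(\|q_k-q\|_\infty)+4B_k/k\\
&\le e_T(q)+e_s(q)+e_s(q_k)+4B_k/k\\
&\le2\delta+\eta_{2^l}+C2^{-l/2}.
\end{aligned} \tag{14}$$

*Step 3: the higher levels add little.* For $l\le i<M_n$, put $\phi_i=\|q_{k_{i+1}}-q_{k_i}\|_\infty$. This function is $4B_{k_{i+1}}$-Lipschitz. Let $u$ be the last time in $(n,T]$ with $l(u)>i$; if there is none, the sum below is empty. The index $k_{i+1}$ passes at time $u$, so (8) and (9) give

$$\frac1T\sum_{\substack{n<t\le T\\ l(t)>i}}\phi_i(x_t)\le\mu_u(\phi_i)\le b_{k_i}+\frac{4B_{k_{i+1}}}{k_{i+1}}\le C2^{-i/2}. \tag{15}$$

At each time $t>n$ we have $\|q_{k_{l(t)}}-q_{k_l}\|_\infty\le\sum_{l\le i<l(t)}\phi_i$. Summing (15) over $i$ and adding (14), we obtain

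$$\sup_{T>n}\frac1T\sum_{t=n+1}^T\big\|q_{k_{l(t)}}(x_t)-\pi^*(p_t)\big\|_\infty\le2\delta+\eta_{2^l}+C2^{-l/2} \tag{16}$$

for all large $n$. Letting $l\to\infty$ and then $\delta\to0$ shows that the left side tends to zero as $n\to\infty$. Now (5) gives (13).

For stationary features, weak convergence of $\mu_T$ follows by applying the ergodic theorem to a countable dense subset of $C(X)$. ■

### C. Necessity of the Assumptions

The next three results apply to all learning rules. The first adapts the necessity argument of [9] to rewards. Together with Theorem 4, it shows that the weighted machine succeeds on every feature process for which any rule can learn all labelings.

**Theorem 5:** Suppose no single decision is optimal for all labels. If $(x_t)$ violates (A1), then every rule fails to be consistent in the long run for some labels $y_t=h(x_t)$ with $h$ Borel.

*Proof:* Against a uniformly random deterministic label, every decision has mean regret at least some $\gamma>0$. Take $A_j\downarrow\emptyset$ with $A_1=X$ and

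$$\beta=\mathbb E\inf_j\limsup_T\mu_T(A_j)>0.$$

Define a random $h$ by giving the cells $A_j\setminus A_{j+1}$ independent uniform labels.

Fix the features and $n$, and choose $j$ so that $A_j$ contains none of $x_1,\dots,x_n$. Whenever $x_t\in A_j$, the label $h(x_t)$ is independent of $a_{n,t}$. By the reverse Fatou lemma,

$$\mathbb E_h\limsup_TD_{n,T}\ge\gamma\limsup_T\mu_T(A_j).$$

Hence $\mathbb E_h\mathbb E\limsup_TD_{n,T}\ge\gamma\beta$ for all $n$. By dominated convergence, the inner expectation cannot tend to zero for every $h$. ■

For the remaining two results, take $X=[0,1]$, labels $\{0,1\}$, and reward 1 for a correct decision and 0 otherwise.

Say that a rule has *budget* $(M_n)$ if $a_{n,t}=h_{n,t}(x_t)$, where the sequence of classifiers $h_{n,n+1},h_{n,n+2},\dots$ changes at most $M_n$ times. Each $h_{n,t}$ may be computed in any jointly measurable way from $x_1,\dots,x_t,y_1,\dots,y_n$, so complete retraining is allowed. For classifiers frozen after training, the following impossibility is due to [9].

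**Theorem 6:** There is a rule with budget $(M_n)$ that is consistent in the long run for all processes satisfying (A1) and (A2) if and only if $M_n\to\infty$. Necessity holds already for noiseless labels.

*Proof:* Sufficiency is Theorem 4. Conversely, suppose that a consistent rule has $M_n\le M$ for all $n$ in an infinite set $\mathcal N$. Put $m_{n,t}=\int_0^1h_{n,t}(x)\,dx$, and let $m_{n,\infty}$ be its final value.

A *script* is a deterministic sequence of symbols, each symbol carrying a fixed label. It generates data when each distinct symbol is replaced by its own independent uniform point of $[0,1]$. A *template* consists of a finite initial script, an integer $d\ge1$, and a periodic assignment of symbols to those later times that are not multiples of $d$. The later multiples of $d$ are left free.

We prove the following claim by induction on $i$.

> Given a template, $c\in\{0,1\}$, an integer $N$ and $\eta>0$, there is a finite script that extends the initial script and follows the template, together with times $N\le n<t_1<\dots<t_i$ within its length, such that $n\in\mathcal N$ and
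> $$\Pr\big(|m_{n,t_j}-c_j|<1/2\text{ for all }j\le i\big)\ge1-\eta.$$
> Here $c_1,\dots,c_i$ alternate between 0 and 1 and end with $c$.

For $i=0$, any sufficiently long script will do.

Assume the claim for $i$. We extend the given template to an infinite script in stages $j=1,2,\dots$. At stage $j$, form a new template whose initial script is everything written so far and whose free times are the multiples of $2^jd$. Times not divisible by $d$ follow the given template. The remaining times, called *main* times, cycle through $j^2$ new *main* symbols with label $c$.

Apply the claim to this template with $1-c$, $N+j$ and $\eta/2$, obtaining a sample size $n_j\ge N+j$. Then prolong the script within this template until a positive whole number of cycles is complete. This ends stage $j$.

Now condition on the points of all symbols other than the main ones. Almost surely, the labels are given by a Borel function equal to $c$ outside these countably many points.

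Fix a Borel set $A$ with Lebesgue measure $|A|$. By Chebyshev's inequality and Borel–Cantelli, the fraction of the $j^2$ main points of stage $j$ that lie in $A$ tends to $|A|$ almost surely. An unfinished cycle is negligible, because at least $\sum_{j'<j}j'^2$ main times precede stage $j$. The times left free by the stage templates have density zero, and the main times have density $1/d$. So the frequency of main times with $x_t\in A$ tends to $|A|/d$. It follows that

$$\mu_T(A)\to|A|/d+\nu(A)\qquad\text{almost surely},$$

where $\nu$ is a fixed, finitely supported measure. The conditioned process therefore satisfies (A1).

The same limiting frequency of main times holds for $A=\{h_{n,t}\ne c\}$. Indeed, this set depends on finitely many points and is independent of the main points of all later stages. There are countably many pairs $(n,t)$, so the limit also holds for each final classifier. Thus

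$$\limsup_TD_{n,T}\ge|m_{n,\infty}-c|/d.$$

Consistency gives $m_{n,\infty}\to c$ in conditional probability, and hence in probability.

Choose $j$ large. Then choose $t_{i+1}$ beyond stage $j$ so large that $|m_{n_j,t_{i+1}}-c|<1/2$ with probability at least $1-\eta/2$. Stage $j$ already supplies $i$ alternating values ending with $1-c$, with probability at least $1-\eta/2$. Truncating the script at $t_{i+1}$ proves the claim for $i+1$.

Finally, take $i=M+2$, $\eta=1/2$ and the empty template with $d=1$. With positive probability, the classifier changes at least $M+1$ times for some $n\in\mathcal N$. This is a contradiction. ■

The process-dependent results of [5] allow label noise that is merely ergodic. The last theorem shows that no process-independent rule can match this, even with unlabeled data and full knowledge of the feature process. Let $E_n$ be the upper limit, as $T\to\infty$, of the frequency of errors $a_{n,t}\ne y_t$.

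**Theorem 7:** Let $x_t=U+t\alpha \bmod 1$, with $U$ uniform and $\alpha$ irrational. For every rule there are labels such that $(x_t,y_t)$ is stationary and ergodic and

$$\limsup_n\Pr(E_n>E^*+1/20)>0,$$

where $E^*$ is the Bayes error of $(x_1,y_1)$.

*Proof:* Suppose that some rule admits no such labels. Let $V$ be uniform and independent of $U$. Put $y^\theta_t=1$ if $(V+t\theta\bmod1)<1/3$, and $y^\theta_t=0$ otherwise.

Take $\theta=j\alpha$ with $j\ge1$, and condition on $V-jU\bmod1$, which is independent of $U$. The label is then a fixed function of $x_t$, and the pair process is stationary and ergodic with $E^*=0$. By dominated convergence, for each $N$ there is $n\ge N$ with $\Pr(E_n\le1/20)>3/4$ under the labels $y^{j\alpha}$.

For all $\theta$ in an open neighborhood of $j\alpha$ on the circle, the first $n$ labels of $y^\theta$ and $y^{j\alpha}$ coincide with probability above $3/4$. When they coincide, so do all decisions of the rule. The union $G_N$ of these neighborhoods over $j$ is open and dense. By Baire's theorem, there is $\theta\in\bigcap_NG_N$ such that $1,\alpha,\theta$ are rationally independent.

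For this $\theta$, the process $(x_t,y_t^\theta)$ is stationary and ergodic with $E^*=1/3$. By Weyl's equidistribution theorem, $y^\theta$ and $y^{j\alpha}$ disagree with frequency $4/9$ for every $j\ge1$. Hence, for infinitely many $n$, with probability above $1/2$,

$$E_n\ge4/9-1/20>1/3+1/20.$$

This is a contradiction. ■

## IV. Application to MIMO-OFDM Systems

The results above apply to any rate table, including the IEEE 802.11n table in [1]. This section gives their analytical consequences; we report no simulations.

### A. Spectral Efficiency

**Corollary 8:** In the setting of Theorem 4, the following hold almost surely.

(a) Let $a_t^*$ be the first maximizer of $z_a(p_t)$. The realized rewards satisfy
$$\sup_{T>n}\frac1T\Big|\sum_{t=n+1}^T\big(r_{y_ta_t^*}-r_{y_ta_{n,t}}\big)\Big|\to0.$$

(b) Suppose the features are stationary and ergodic, and $p_t=p(x_t)$. Let $\bar f_n$ be the classifier on which the algorithm settles. Then its expected reward under the law of $(x_1,y_1)$ satisfies $R(\bar f_n)\to R^*$, where $R^*$ is the optimal expected reward.

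(c) Suppose only the first $n(t)<t$ labels have arrived by time $t$, where $n(t)\uparrow\infty$ arbitrarily slowly. On each block $(2^j,2^{j+1}]$, use the decisions $a_{n(2^j),t}$. Then the average regret up to time $T$ tends to zero.

*Proof:* (a) Each summand differs from $\mathrm{reg}(p_t,a_{n,t})$ by a bounded martingale difference. Azuma's inequality bounds the probability of an average deviation above $\delta$ by $2e^{-\delta^2T/C}$. This is summable over all pairs $n<T$, so Borel–Cantelli and (13) apply.

(b) Apply the ergodic theorem to a countable dense set of continuous maps $q:X\to\mathbb R^K$. Almost surely, $e_T(q)$ converges to the stationary mean of $\|q-\pi^*\circ p\|_\infty$ for all continuous $q$ simultaneously. For $q=\pi\circ\bar f_n$, this mean tends to zero by (16). Now use (5).

(c) The total regret on block $j$ is at most $2^{j+1}\sup_TD_{n(2^j),T}=o(2^j)$. Sum over the blocks. ■

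Part (b) is the conclusion of [1], with almost sure convergence and without independence or any mixing condition. Part (c) covers arbitrarily delayed feedback, and it relies on the uniformity over horizons in (13).

### B. Memory Usage

The device stores $M_n+1$ classifiers and never retrains them. The number $M_n$ may diverge as slowly as desired.

The test (9) does not require storing the channel history. Let the *distance* of index $k$ be the left side of (9). The proof of Theorem 4 uses only that $k$ passes when its distance is at most $1/(2k)$, and fails when its distance exceeds $1/k$. We may therefore compute the distance with error $1/(4k)$ and compare it with $3/(4k)$.

Rounding all features to a finite $1/(16k)$-net of $(X,\rho)$ changes the distance by at most $1/(8k)$. Thus, beyond the training histograms, each stored classifier needs only a fixed finite set of counters.

### C. Testing Time Overhead

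Each decision evaluates one SVM. Since $\rho\le2$, we have $W(\mu_t,\mu_u)\le2(u-t)/u$ for $u\ge t$. It therefore suffices to recompute the distance for index $k$ whenever time has grown by a factor $1+1/(16k)$, which adds an error of at most $1/(8k)$. For a fixed training set, only $O(\log T)$ tests are needed up to time $T$.

## V. Conclusions

We have shown that reward consistency of multi-class SVMs needs neither independent nor stationary features. With sample weights and regularization chosen from the data, one algorithm is consistent on every feature process for which all labelings can be learned. Its guarantee holds almost surely and at all horizons. It needs only a divergent budget of classifier changes, which no algorithm can avoid.

Some limitations remain. The theorem gives no convergence rate, and none is possible over all distributions even in the iid case. Assumption (A2) can fail when the features omit a persistent part of the channel state, although Theorem 7 shows that some restriction of this kind is needed. We also do not know whether the sample weights are necessary, or whether a different way of tuning the plain machine could handle nonconvergent processes such as Example 1.
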